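\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\Time}{\mathit{Time}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\lra}{\longrightarrow}

\title{A Short Proof that Realizability and Survivability are
PSPACE-Complete for Progressive Timed Systems with Bounded Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A time-sensitive distributed system, such as a team of surveillance drones,
has to meet its deadlines forever. Kanovich, Ban Kirigin, Nigam, Scedrov and
Talcott model such systems by multiset rewriting with discrete time and lazy
time sampling. They proved that for \emph{progressive timed systems} with
facts of bounded size, \emph{realizability} (some infinite trace is safe) and
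\emph{survivability} (all of them are) are PSPACE-complete. Their algorithms
rewrite symbolic representations of configurations. We give a shorter proof
with no symbolic rewriting. One argument shows that both properties are
determined by the traces of a fixed exponential length. Along these traces
the actual timestamps have polynomially many bits, so it is enough to run the
system itself. For the lower bound, one rule simulates one move of a Turing
machine. We also treat the time-bounded problems. When criticality and rule
applicability can be tested in polynomial time, we recover NP-completeness of
bounded realizability and show that bounded survivability is coNP-complete.
\end{abstract}

\section{Introduction}

Suppose that some drones must keep watch over a list of sites, so that the
latest picture of each site is never more than $M$ time units old. The drones
make choices, and so does the wind. A designer wants to know whether the
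mission \emph{can} go on forever without a missed deadline, and whether it
\emph{must}. These are the \emph{realizability} and \emph{survivability}
problems.

Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott~\cite{tsds} formalized both
problems in timed multiset rewriting (MSR). Their main theorem states that,
under lazy time sampling, both are PSPACE-complete for progressive timed
systems (PTS) with facts of bounded size
\cite[Theorems 1 and 2, Corollary 1]{tsds}.

The obstacle to the upper bound is that timestamps grow without limit. The
proof in~\cite{tsds} therefore replaces a configuration by a
\emph{$\delta$-configuration}, which lists the facts in chronological order
with truncated gaps between them. It works out how time advances and
instantaneous rules act on these lists, shows that the resulting system is
sound and complete, and searches it with one algorithm for each problem.

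Our starting point is that growing timestamps are cheap to store: after
exponentially many steps they still have only polynomially many bits. All that
is needed is a bound on how long the system has to be run. The proof has three
parts.

\begin{enumerate}
\item We keep facts in fixed positions instead of sorting them. Advancing time
and creating a fact then become the same assignment, $t_i:=t_0+d$, and one
calculation shows that equivalent configurations behave alike
(Lemma~\ref{lem:step}).

\item For an explicit exponential number $L$, realizability means that
\emph{some} trace of length $L$ is safe, and survivability that \emph{every}
such trace is safe (Lemma~\ref{lem:cutoff}). The two statements have one
proof. They also share one algorithm, which runs the given system for $L$
steps (Theorem~\ref{thm:upper}).

\item For hardness, a move of a Turing machine is one instantaneous rule, with
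no auxiliary predicates (Theorem~\ref{thm:lower}).
\end{enumerate}

The only outside result used in this proof is Savitch's theorem. The
equivalence on configurations is essentially that of Kanovich et al., but here
it serves only to bound $L$, and no algorithm computes it.

Sections~\ref{sec:msr} and~\ref{sec:prop} give the definitions.
Section~\ref{sec:complex} states the results, including those for bounded
time, and Section~\ref{sec:related} compares the proof with earlier work. The
appendices contain all the proofs.

\section{Timed Multiset Rewriting Systems}
\label{sec:msr}

The model is that of~\cite{tsds}. Fix a finite typed first-order alphabet
$\Sigma$, and let $|\Sigma|$ be its number of predicate, function and constant
symbols. A \emph{fact} is an atomic formula, and its \emph{size} is its number
of symbol occurrences. A \emph{configuration} is a finite multiset of ground
facts with timestamps, written $F@t$ with $t\in\mathbb N$, in which the
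nullary fact $\Time$ occurs exactly once. The timestamp of $\Time$ is the
\emph{global time}. Time variables range over $\mathbb N$ and do not occur
inside facts. A \emph{constraint} has the form $T>T'\pm N$, $T=T'\pm N$ or
$T\ge T'\pm N$, where $T,T'$ are time variables and $N\in\mathbb N$.

\begin{definition}
A \emph{progressive timed system} (PTS) consists of the \emph{Tick} rule
$\Time@T\lra\Time@(T+1)$ and finitely many \emph{instantaneous} rules
\begin{multline}\label{eq:rule}
\Time@T,\ \Wc,\ F_1@T_1,\dots,F_r@T_r \mid \Cc\ \lra\\
\Time@T,\ \Wc,\ G_1@(T+d_1),\dots,G_r@(T+d_r).
\end{multline}
Here $\Wc$ is a multiset of facts stamped with time variables, and $\Time$
occurs only where displayed. The \emph{guard} $\Cc$ is a set of constraints on
the time variables of the left side, which need not be distinct. The guard
contains $T\ge T_i$ for $1\le i\le r$. The delays $d_i$ are natural numbers,
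and at least one is positive.
\end{definition}

A ground instance of a rule \emph{applies} to a configuration if its left side
is contained in the configuration and its guard is true. Applying it replaces
the left side by the right side. Rule~\eqref{eq:rule} \emph{consumes} the
$F_i$ and \emph{creates} the $G_i$.

We always use \emph{lazy time sampling}: Tick is allowed only when no
instantaneous rule applies. A \emph{successor} of a configuration is the
result of one allowed step. A \emph{trace} is a finite or infinite sequence of
configurations, each a successor of the one before. Its \emph{length} is its
number of steps.

\begin{proposition}\label{prop:progress}
In a trace of a PTS that starts with $m$ facts, every configuration has $m$
facts, and at most $m-1$ consecutive steps are instantaneous. Every finite
trace extends to an infinite one, and the global time tends to infinity in
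every infinite trace.
\end{proposition}

The proof is in Appendix~\ref{app:progress}.

\section{Quantitative Temporal Properties}
\label{sec:prop}

A \emph{critical configuration specification} $\CS$ is a finite set of pairs
$\langle\Wc,\Cc\rangle$, where $\Wc$ is a multiset of facts stamped with time
variables and $\Cc$ is a set of constraints on these variables. A
configuration $\Sc$ is \emph{critical} if, for some such pair and some ground
substitution $\sigma$, we have $\Wc\sigma\subseteq\Sc$ and $\Cc\sigma$ is
true. A trace is \emph{compliant} if none of its configurations is critical.

\begin{example}
Let $P(x)@t$ record that site $x$ was last photographed at time $t$. Then
$\langle\{\Time@T,P(X)@T'\},\{T>T'+M\}\rangle$ makes a configuration critical
as soon as some picture is too old.
\end{example}

\subsection{Verification Problems}

Fix a PTS $\A$, a specification $\CS$ and an initial configuration $\Sc_0$.

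\begin{definition}
$\A$ is \emph{realizable} if some trace from $\Sc_0$ is compliant and has
global time tending to infinity. It satisfies \emph{survivability} if it is
realizable and every infinite trace from $\Sc_0$ has these two properties.
\end{definition}

\begin{definition}
$\A$ is \emph{$n$-time-bounded realizable} if some trace from $\Sc_0$ with
exactly $n$ Ticks is compliant. It satisfies \emph{$n$-time-bounded
survivability} if, in addition, every such trace is compliant.
\end{definition}

\section{Complexity Results}
\label{sec:complex}

An instance consists of $\Sigma$, $\A$, $\CS$, $\Sc_0$ and a bound $k$ on the
size of facts. The bound $k$ is fixed or written in unary. Timestamps, delays
and the numbers in constraints are written in binary. The facts of $\Sc_0$
have size at most $k$, and only rule instances whose facts have size at most
$k$ are admitted. (If $k$ is read as a promise that no larger fact occurs in a
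trace from $\Sc_0$, this convention does not change those traces.)

Throughout, $m$ is the number of facts in $\Sc_0$, and $s$ is the length of
the description of $\Sigma$, $\A$ and $\CS$. The number $D\ge1$, called
$D_{max}$ in~\cite{tsds}, bounds the timestamps of $\Sc_0$, the delays, and
the numbers in the constraints of $\A$ and $\CS$. Later timestamps are not
bounded.

\subsection{PSPACE-Completeness}

We write the configurations reachable from $\Sc_0$ as lists
\[
\Sc=(\Time@t_0,\ P_1@t_1,\ \dots,\ P_{m-1}@t_{m-1}).
\]
The order of the $P_i$ in $\Sc_0$ is arbitrary. When rule~\eqref{eq:rule} is
applied, each created fact takes the position of the corresponding consumed
fact. Forgetting the order gives exactly the traces of
Section~\ref{sec:msr}.

Every step now changes the timestamps in the same way. For some set $I$ of
positions and some numbers $d_i\ge0$,
\begin{equation}\label{eq:update}
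t_i'=t_0+d_i\quad(i\in I),\qquad\qquad t_i'=t_i\quad(i\notin I).
\end{equation}
Tick is the case $I=\{0\}$, $d_0=1$. Initial and newly created facts are at
most $D$ ahead of the global time, which never decreases. Hence every
reachable configuration satisfies
\begin{equation}\label{eq:future}
t_0-t_j\ge-D\qquad\text{for all }j.
\end{equation}

For integers $x,y$, write $x\approx y$ if they are equal, or both greater than
$D$, or both less than $-D$. Two reachable configurations $\Sc$ and $\Uc$,
with timestamps $t_i$ and $u_i$, are \emph{equivalent} if they have the same
untimed fact in each position and
\[
t_i-t_j\approx u_i-u_j\qquad\text{for all }i,j.
\]
A ground fact is determined by its string of at most $k$ symbols in prefix
notation, and $\approx$ has $2D+3$ classes. So the number of equivalence
classes is at most
\begin{equation}\label{eq:L}
L=(|\Sigma|+1)^{mk}\,(2D+3)^{m^2}.
\end{equation}

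\begin{lemma}\label{lem:step}
Let $\Sc$ and $\Uc$ be equivalent reachable configurations. Then $\Sc$ is
critical if and only if $\Uc$ is, and every successor of $\Sc$ is equivalent
to a successor of $\Uc$.
\end{lemma}

The proof, in Appendix~\ref{app:step}, combines \eqref{eq:update}
with~\eqref{eq:future}.

\subsubsection{Infinite Traces}
The configurations that can (or must) stay compliant for $\ell$ steps form a
union of classes, which shrinks as $\ell$ grows. It stops shrinking by
$\ell=L$. This gives the next lemma, proved in Appendix~\ref{app:cutoff}.

\begin{lemma}\label{lem:cutoff}
Let $\A$ be a PTS with facts of size at most $k$, and let $L$ be as
in~\eqref{eq:L}. Then $\A$ is realizable if and only if some trace of length
$L$ from $\Sc_0$ is compliant. It satisfies survivability if and only if every
trace of length $L$ from $\Sc_0$ is compliant.
\end{lemma}

The equivalence plays no further role. To decide either property we run $\A$
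for $L$ steps, with timestamps in binary (Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:upper}
For PTS with facts of size at most $k$, realizability and survivability under
lazy time sampling are decidable in deterministic work space polynomial in
$m$, $k$, $\log D$ and $\log s$. In particular, for given $\Sigma$, $\A$ and
$\CS$, they are decidable from $\Sc_0$ in space polynomial in $m$, $k$ and
$\log D$.
\end{theorem}

The second sentence contains Theorems 1 and 2 of~\cite{tsds}. Those theorems
also assume polynomial-time tests for rule applicability, criticality and time
sampling, which we do not need here. The matching lower bound is proved in
Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For PTS, realizability and survivability under lazy time sampling are
PSPACE-hard, even when $k=D=1$.
\end{theorem}

\begin{corollary}
For PTS with a bound on the size of facts, fixed or given in unary,
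realizability and survivability under lazy time sampling are PSPACE-complete.
\end{corollary}

\subsection{Complexity Results for Bounded Time}

For the bounded problems we keep the assumption of~\cite{tsds} that the basic
tests are efficient. Say that a class of instances has \emph{polynomial-time
tests} if one can decide in polynomial time, given an instance and a
configuration, whether the configuration is critical and whether some
instantaneous rule applies to it. This is a real restriction, since
recognizing critical configurations is NP-complete in
general~\cite[Proposition 5]{resilience}.

\begin{theorem}\label{thm:bounded}
Fix $n\ge1$, and consider PTS with facts of bounded size under lazy time
sampling. On every class of instances with polynomial-time tests,
$n$-time-bounded realizability is in NP and $n$-time-bounded survivability is
in coNP. On one such class they are NP-complete and coNP-complete,
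respectively.
\end{theorem}

The proof is in Appendix~\ref{app:bounded}. The upper bound for survivability
in~\cite{tsds} is $\Delta_2^p$, because realizability is tested there as a
separate condition. Proposition~\ref{prop:progress} makes that test redundant.

\section{Related and Future Work}
\label{sec:related}

The model, the two problems and the PSPACE-completeness theorem are due to
Kanovich et al.~\cite{tsds}, as is the progress bound in
Proposition~\ref{prop:progress}. Their proof uses the $\delta$-configurations
of~\cite{rta}. Their extended report~\cite{report} adds fresh values and
further properties, and again handles timestamps by a symbolic representation.
We know of no other proof of the theorem.

Apart from the order of the facts, our equivalence records the same
information as a $\delta$-configuration. Its description by pairwise
constraints appears, for dense time, in~\cite[Definition 7]{dense}, and
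inequality~\eqref{eq:future} is the future-boundedness used in~\cite{tsds}. We
also follow~\cite{tsds} in counting classes and applying Savitch's theorem.
What we remove is the rewriting system on $\delta$-configurations, and with it
the reordering of facts, the separate analyses of Tick and of instantaneous
rules, and the translations between symbolic and concrete traces. The second
algorithm and its call to the first also disappear. The price is a space
polynomial of higher degree.

The remaining ideas are classical. Equivalences of this kind go back to the
regions of Alur and Dill~\cite{alur}, and the uniform use of pairwise
differences to Dill~\cite{dill}. The chain in Appendix~\ref{app:cutoff} is the
usual greatest fixed point iteration of model checking. Regions are used in
the same way, to prove that such an iteration terminates, by Henzinger et
al.~\cite{hnsy}. In bounded model checking, a number like $L$ is called a
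completeness threshold~\cite{ks}.

Our Turing machine encoding is the standard one for Petri nets
(see~\cite{jll,cep}), with a unit delay added. The encoding in~\cite{tsds}
represents the tape in the same way. It changes only one fact per rule, which
the theorem does not require, and so spends four rules and two families of
auxiliary predicates on a move.

NP-completeness of bounded realizability is due to~\cite{tsds}, also by
reduction from 3-SAT. The report~\cite{report} states that bounded
survivability is both coNP-hard and NP-hard. In the setting of
Theorem~\ref{thm:bounded}, NP-hardness holds for Turing reductions, while for
many-one reductions it would imply $\mathrm{NP}=\mathrm{coNP}$.

Our argument uses discrete time. It would be interesting to know whether
running the concrete system can also replace the circle-configurations used
for dense time in~\cite{dense}.

\appendix

\section{Progress (Proposition~\ref{prop:progress})}
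\label{app:progress}

\begin{proof}
Every rule preserves the number of facts. Count the facts other than $\Time$
whose timestamps are at most the global time. This count lies between $0$ and
$m-1$. Rule~\eqref{eq:rule} consumes $r$ such facts and creates at most $r-1$,
so it lowers the count. Hence at most $m-1$ consecutive steps are
instantaneous, and an infinite trace has infinitely many Ticks. Finally, every
configuration has a successor, because Tick is allowed whenever nothing else
applies. \qed
\end{proof}

\section{Equivalent Configurations Behave Alike (Lemma~\ref{lem:step})}
\label{app:step}

\begin{proof}
Take the left side and guard of a rule, or a pair in $\CS$. Whether it matches
at given positions depends only on the untimed facts there and on comparisons
of differences $t_i-t_j$ with integers in $[-D,D]$. (A repeated time variable
is a comparison with $0$.) So $\Sc$ and $\Uc$ have the same matches, with the
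same values of the term variables. Thus both or neither are critical, the same
instantaneous rules apply at the same positions and can create the same
untimed facts, and Tick is allowed in both or in neither.

Given a step from $\Sc$, make the same step from $\Uc$. The results have the
same untimed facts, and their timestamps obey~\eqref{eq:update} with the same
$I$ and $d_i$. It remains to check that $t_i'-t_j'\approx u_i'-u_j'$. If
neither $i$ nor $j$ is in $I$, the two differences are unchanged. If both are,
the two differences equal $d_i-d_j$. Otherwise, since $\approx$ respects
negation, we may assume $i\in I$ and $j\notin I$. Then
\[
t_i'-t_j'=(t_0-t_j)+d_i,\qquad u_i'-u_j'=(u_0-u_j)+d_i .
\]
By equivalence and~\eqref{eq:future}, the numbers $t_0-t_j$ and $u_0-u_j$ are
equal or both greater than $D$. This remains true after adding $d_i\ge0$. \qed
\end{proof}

\section{Traces of Length $L$ Suffice (Lemma~\ref{lem:cutoff})}
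\label{app:cutoff}

\begin{proof}
By Proposition~\ref{prop:progress}, infinite traces from $\Sc_0$ exist, and
time tends to infinity in all of them. So realizability says that \emph{some}
infinite trace from $\Sc_0$ is compliant, and survivability says that
\emph{every} one is. Let $\Q$ stand for either of the words ``some'' and
``every''.

Let $X_\ell$ be the set of reachable configurations from which $\Q$ trace of
length $\ell$ is compliant. Thus $X_0$ consists of the non-critical ones.
Since every finite trace can be extended, $X_{\ell+1}\subseteq X_\ell$ and
\begin{equation}\label{eq:chain}
X_{\ell+1}=\{\Sc\in X_0:\ \Q\text{ successor of }\Sc\text{ lies in }X_\ell\}.
\end{equation}
By Lemma~\ref{lem:step}, $X_0$ is a union of equivalence classes, and the
successors of equivalent configurations meet the same classes. By induction,
each $X_\ell$ is a union of classes. There are at most $L$ classes, so
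$X_\ell=X_{\ell+1}$ for some $\ell\le L$. By~\eqref{eq:chain} the chain is
constant from there on. In particular $X_L=X_{L+1}$, so each member of $X_L$
is non-critical and has $\Q$ successor in $X_L$.

Hence, if $\Sc_0\in X_L$, then $\Q$ infinite trace from $\Sc_0$ stays in $X_L$
and is compliant. The converse holds because the traces of length $L$ are
exactly the length-$L$ prefixes of infinite traces. \qed
\end{proof}

\section{PSPACE Upper Bound (Theorem~\ref{thm:upper})}
\label{app:upper}

Savitch's theorem~\cite{savitch} states the following. Suppose that a
nondeterministic machine uses at most $B\ge\log|x|$ work cells on a read-only
input $x$, where $B$ is computable from $x$ in space $O(B)$. Then acceptance
can be decided deterministically in space $O(B^2)$.

\begin{proof}
Starting from $\Sc_0$, repeat $L$ times: guess the next configuration, and
reject unless it is a successor of the current one. Test all $L+1$
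configurations for criticality. Store only two configurations, a binary step
counter, and a bit recording whether a critical configuration has occurred.

Within $L$ steps the global time is at most $D+L$. By~\eqref{eq:future}, every
timestamp is then at most $2D+L\le2L$. So it is enough to guess
\emph{candidates}: configurations of $m$ facts of size at most $k$, with
timestamps at most $2L$. A candidate takes $O(m\log L)$ bits, where
\[
\log L=mk\log(|\Sigma|+1)+m^2\log(2D+3).
\]

The tests are done by exhaustive search. To decide whether an instantaneous
rule takes $\Sc$ to $\Sc'$, go through the rules on the input tape and the
ways of assigning distinct positions to the facts on the left side. Match the
two sides against $\Sc$ and $\Sc'$ with a common substitution, evaluate the
constraints one at a time, and check that the other positions are unchanged.
Rules with more than $m$ facts on a side, or with a fact of size above $k$,
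can be skipped. So the substitution binds $O(mk)$ variables, each named by a
pointer of $O(\log s)$ bits, to subterms or timestamps of $\Sc$ and $\Sc'$.
Tick is allowed exactly when no candidate $\Sc'$ passes this test. Criticality
is decided by the same search through $\CS$. The total space is polynomial in
$m$, $k$, $\log D$ and $\log s$.

By Lemma~\ref{lem:cutoff}, accepting when no critical configuration has
occurred recognizes realizability. Accepting when one has occurred recognizes
the failure of survivability. Apply Savitch's theorem, and in the second case
negate the answer. \qed
\end{proof}

\begin{remark}
The rules of~\cite{report} may also create \emph{fresh values}, that is,
constants occurring neither in $\Sigma$ nor in the current configuration. To
cover them, let equivalence compare untimed facts up to a type-preserving
bijection of fresh values. Rules and critical patterns do not name these
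values, so the proof of Lemma~\ref{lem:step} applies, with the bijection
extended to the values just created. A configuration contains at most $mk$
fresh values. Numbering them by first occurrence shows that~\eqref{eq:L}
bounds the number of classes once $|\Sigma|$ is replaced by $|\Sigma|+mk$. A
trace of length $L$ contains at most $mk(L+1)$ fresh values, so the machine
can name them by binary numerals up to that bound, just as it stores
timestamps.
\end{remark}

\section{Encoding a Space-Bounded Turing Machine (Theorem~\ref{thm:lower})}
\label{app:lower}

\begin{proof}
Take a language in PSPACE and a deterministic one-tape machine that decides
it. On input $w$ the machine starts on cell $1$ in state $q_0$, stays within
cells $1,\dots,p$, where $p>|w|$ is polynomial in $|w|$, and halts in state
$q_{acc}$ or $q_{rej}$. Use nullary facts $H_{i,q}$ (the head is on cell $i$
in state $q$) and $R_{i,a}$ (cell $i$ holds $a$). If $a_1\dots a_p$ is $w$
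padded with blanks, let
\[
\Sc_0=\{\Time@0,\ H_{1,q_0}@0,\ R_{1,a_1}@0,\ \dots,\ R_{p,a_p}@0\}.
\]
For each instruction ``in state $q$ reading $a$, write $b$, move by
$e\in\{-1,0,1\}$ and enter $q'$'', and each $i$ with
$i,i+e\in\{1,\dots,p\}$, take the rule
\begin{multline*}
\Time@T,\ H_{i,q}@T_1,\ R_{i,a}@T_2\mid T\ge T_1,\ T\ge T_2\ \lra\\
\Time@T,\ H_{i+e,q'}@(T+1),\ R_{i,b}@(T+1).
\end{multline*}
Let $\CS$ consist of the pairs $\langle\{H_{i,q_{rej}}@T\},\emptyset\rangle$.
This is a PTS instance with $k=D=1$, and it is computable in polynomial time.

Suppose that a configuration describes a state of the computation and has no
timestamp beyond the global time, as $\Sc_0$ does. If the machine has halted,
only Ticks follow. Otherwise exactly one instantaneous step is possible, and
it performs the next move. The head fact is then one unit in the future, so
the following step is a Tick, which restores the supposition. Hence there is
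exactly one infinite trace from $\Sc_0$, and it is compliant if and only if
the machine accepts $w$. Realizability and survivability are therefore both
equivalent to acceptance. \qed
\end{proof}

\section{The Time-Bounded Problems (Theorem~\ref{thm:bounded})}
\label{app:bounded}

\begin{proof}
By Proposition~\ref{prop:progress}, traces from $\Sc_0$ with exactly $n$ Ticks
exist, and each has length less than $(n+1)m$. Their timestamps are at most
$2D+n$. Guess such a trace, together with the rule and positions used at each
step. With polynomial-time tests, we can check in polynomial time that it is a
trace and determine whether it is compliant. Bounded realizability holds
exactly when one of these traces is compliant. Since at least one of them
exists, bounded survivability fails exactly when one is not compliant. This
gives membership in NP and in coNP.

For hardness we use the NP-completeness of 3-SAT. Let $\varphi$ have variables
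$x_1,\dots,x_v$ and clauses $c_1,\dots,c_h$, viewed as sets of literals. Write
$[W]\,F\Rightarrow G$ for the rule
\[
\Time@T,\ W@T_1,\ F@T_2\mid T\ge T_2\ \lra\ \Time@T,\ W@T_1,\ G@(T+1),
\]
and $F\Rightarrow G$ for the same rule without $W$. The fact $W$ is not
consumed, so it may lie in the future. Start with $\Time$ and nullary facts
$V_1,\dots,V_v,K_1,\dots,K_h$, all stamped $0$, and take the rules
\[
V_i\Rightarrow A_{x_i},\qquad V_i\Rightarrow A_{\neg x_i},\qquad
[A_\lambda]\,K_j\Rightarrow B_j\quad(\lambda\in c_j).
\]
By lazy time sampling, before its first Tick a trace chooses a full truth
assignment $\alpha$, recorded by the facts $A_\lambda$. It also creates $B_j$
for exactly those clauses that $\alpha$ satisfies. Every assignment can be
chosen, the created facts are never consumed, and afterwards only Ticks occur.

For realizability, let a configuration be critical if, for some clause, it
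contains $A_{\bar\lambda}$ for the complement $\bar\lambda$ of each literal
$\lambda$ of that clause. A trace with $n$ Ticks is then compliant exactly
when $\alpha$ satisfies $\varphi$. So bounded realizability is equivalent to
satisfiability.

For survivability, let a configuration be critical if it contains all of
$B_1,\dots,B_h$. A trace with $n$ Ticks is then compliant exactly when
$\alpha$ falsifies $\varphi$. So bounded survivability is equivalent to
unsatisfiability.

In both cases the critical patterns use distinct time variables and no
constraints, so criticality is a containment test on nullary facts. Each rule
has at most three facts on its left side. These instances therefore have
polynomial-time tests. \qed
\end{proof}

\end{document}
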